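# The price of an unknown background mutation rate: planted clique hardness of finding driver pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Driver genes are usually found by comparing the mutation frequency of each gene with an estimate of its *background mutation rate* (BMR). Methods based on mutual exclusivity need no such estimate. Vandin, Upfal and Raphael formalized the limiting case as the D=P model, in which the $k$ genes of a driver pathway are mutated with the same probability $q$ as passenger genes. It has not been known how many patients an efficient algorithm needs in this model.

**Results:** Assuming the planted clique conjecture, we determine this number up to logarithmic factors when $q\le 1/2$ is fixed and the number of genes $n$ is polynomial in $k$ and at least $k^{2+\eta}$, for a constant $\eta>0$. With unlimited computation, $\Theta(k^3\ln n)$ patients are necessary and sufficient. In polynomial time, $O(k^4\ln n)$ patients suffice. With $k^4/\mathrm{polylog}(k)$ patients, the conjecture implies that no polynomial-time algorithm can name even one driver gene with constant probability. The proof is a reduction that turns a random graph into a cohort of patients, one gene at a time. It also covers pathways with partial coverage or a bounded number of driver mutations per patient.

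**Conclusions:** In this regime, and under the conjecture, the unknown BMR has both a statistical and a computational price. Estimates of the passenger probabilities accurate to $1/(8k)$ allow discovery from $O(k^2\ln n)$ patients. An error of $1/k$ raises the requirement to about $k^3$, and to about $k^4$ for efficient algorithms.

**Keywords:** Cancer, Driver pathways, Background mutation rate, Mutual exclusivity, Planted clique, Average-case reductions

## Background

A tumor carries a few *driver* mutations among many *passenger* mutations. A *single gene test* calls a gene a driver when it is mutated more often than its BMR predicts. The BMR varies widely across the genome, and errors in its estimate produce false discoveries [2]. A second approach searches for groups of genes whose mutations tend to be *mutually exclusive*, as expected when one mutation is enough to perturb a pathway [3-6].

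Vandin, Upfal and Raphael [1] compared the two approaches in generative models with $n$ genes and one driver pathway of $k$ genes. In their D>P model, with a known passenger probability $q\le1/2$, a single gene test succeeds with $O(k^2\ln n)$ patients. In their D=P model all genes have the same mutation frequency, so that test fails. They showed that a greedy algorithm still finds the pathway, from order $k^4(1-q)^{-2k}\ln n$ patients. They suggested $q$ between $0.01$ and $0.1$, and for fixed $q$ this bound is exponential in $k$. They also asked for a treatment of passenger probabilities that vary by gene.

This leaves open what it costs to do without the BMR. The known negative results do not answer the question. The NP-hardness of maximizing exclusivity [3] concerns worst-case matrices, and the sample complexity bounds of [7] do not take running time into account. To our knowledge, no computational lower bound is known for the models of [1].

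In high-dimensional statistics, such bounds are obtained by reduction from the planted clique problem. Examples are sparse principal component analysis (PCA) [8,11], submatrix detection [9,10] and testing almost $k$-wise independence [14]. Most of these reductions plant a positive mean or a positive correlation, whereas exclusivity is a negative correlation. The closest result is due to Brennan and Bresler [12]. They reach negatively correlated *Gaussian* sparse PCA from a bipartite variant of the conjecture, by comparing Wishart and inverse Wishart matrices. Bresler and Harbuzova [13] use a sequential Gram–Schmidt procedure in the opposite direction, to remove dependence from Gaussian data. These techniques do not produce the D=P model. Its entries are binary, and correlations among triples of genes must be reproduced as well as those among pairs.

### Our contribution

Our main result is a reduction from the standard planted clique problem to the D=P model (Theorem 4). Together with simple algorithms and a second moment bound, it gives the following picture for $1/k\le q\le 1/2$ and $k^{2+\eta}\le n\le k^{O(1)}$.

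| Passenger probabilities | Running time | Patients sufficient | Patients necessary |
|---|---|---|---|
| Known to within $1/(8k)$ | Polynomial | $O(qk^2\ln n)$ | |
| Unknown | Unlimited | $O(q^2k^3\ln n)$ | $\Omega(q^2k^3\ln n)$ |
| Unknown | Polynomial | $O(q^2k^4\ln n)$ | $q^6k^4/\ln^{16}k$, under the conjecture, if $q\ge k^{-1/4}$ |

The upper bounds recover the whole pathway, and allow each gene its own passenger probability $q_g\le q$. The lower bounds hold in the D=P model, where these probabilities are known to within $1/k$, and they rule out naming a single driver gene.

For fixed $q$ the last row is tight up to logarithmic factors. Thus, under the conjecture, no greedy, Markov chain or integer programming method that runs in polynomial time can improve on a test of gene pairs by more than such factors. For $q\ge k^{-1/4+\eta}$ the reduction still gives a polynomial gap between the last two rows. It does not reach $q=\Theta(1/k)$. There we show that the pair test is optimal only among low-degree polynomials, by a bound that holds for the whole range of $q$.

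Graph cloning and rejection sampling are taken from [9-11]. Adding Gaussian noise to complete a covariance matrix follows [12]. The upper bounds and the second moment calculations adapt standard arguments for sparse PCA [8,16]. Two steps are new. The first generates the genes in sequence, so that the hidden ones receive prescribed conditional means. The second creates correlations among triples from pairs of adjacent edges, with side effects that we prove to be statistically invisible.

## Methods

### Stochastic models for somatic mutations

The data are a binary $m\times n$ matrix $A$ with independent rows, one for each patient. The driver pathway is a set $\mathcal D$ of $k$ genes. Throughout, $1/k\le q\le 1/2$, and algorithms are given $k$ and $q$.

In the *gene-specific model*, each patient has one driver mutation, in a uniformly random gene of $\mathcal D$. Independently, each gene $g$ has a passenger mutation with probability $q_g\le q$. An entry of $A$ is 1 if either kind of mutation is present.

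The D>P model of [1] has $q_g=q$ for all $g$. The D=P model has $q_g=q$ outside $\mathcal D$ and $q_g=(qk-1)/(k-1)$ inside it. These two values differ by $(1-q)/(k-1)\le 1/k$. The following is immediate from the definition.

**Fact 1.** *In the gene-specific model, a gene $g\in\mathcal D$ is mutated with probability $q_g+(1-q_g)/k\le 2q$. Distinct genes $g,g'\in\mathcal D$ have covariance $-(1-q_g)(1-q_{g'})/k^2\in[-1/k^2,-1/(4k^2)]$. Each gene outside $\mathcal D$ is independent of all other genes.*

Our lower bounds hold for a class of models that contains D=P. Let $U$ be the law of a row $x$ with independent Bernoulli$(q)$ entries. The *null model* has rows drawn from $U$. Put

$$\sigma=\sqrt{q(1-q)},\qquad z_g=\frac{x_g-q}{\sigma},\qquad e_j(M)=\sum_{T\subseteq M,\,|T|=j}\ \prod_{g\in T}z_g .$$

Then $|z_g|\le q^{-1/2}$, and the products $\prod_{g\in T}z_g$ are an orthonormal basis of $L^2(U)$. We write $\|\cdot\|_2$ for the norm of this space.

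Fix a constant $c_0\ge1$. A model is *balanced* if the density of a row with respect to $U$ is

$$L_{\mathcal D}=1+\sum_{j=2}^k\rho_j\,e_j(\mathcal D),\qquad\text{where } |\rho_j|\le\epsilon^j \text{ and } \epsilon=\frac{c_0}{k\sqrt q}. \tag{1}$$

Here $\rho_j$ is the mean of a product of $j$ distinct variables $z_g$ from the pathway. Every gene has mutation frequency $q$. Constants in our lower bounds may depend on $c_0$.

**Lemma 1.** *Suppose each patient has a random number $H\le H_0$ of driver mutations, on a uniformly random $H$-subset of $\mathcal D$, where $f=\mathbf E[H]/k\le q$. Let passenger mutations be independent, with probability $q$ outside $\mathcal D$ and $(q-f)/(1-f)$ inside it. This model is balanced with $c_0=3H_0$. The D=P model is the case $H=1$, and it has $\rho_j=(1-j)\left(-\frac{\alpha}{k-1}\right)^j$, where $\alpha=\sqrt{(1-q)/q}$.*

*Proof.* Given the driver mutations, the $z_g$ with $g\in\mathcal D$ are independent. Their mean is $\alpha$ for a gene with a driver mutation and $-\alpha f/(1-f)$ otherwise, so $\mathbf E[z_g]=0$. Any $i$ given genes all carry driver mutations with probability at most $(H_0/k)^i$, and $f/(1-f)\le 2H_0/k$. Hence

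$$|\rho_j|\le\sum_i\binom ji\Big(\frac{\alpha H_0}k\Big)^i\Big(\frac{2\alpha H_0}k\Big)^{j-i}\le\Big(\frac{3H_0}{k\sqrt q}\Big)^j .$$

For $H=1$ we have $\rho_j=\frac jk\alpha\left(-\frac{\alpha}{k-1}\right)^{j-1}+\left(1-\frac jk\right)\left(-\frac{\alpha}{k-1}\right)^j$, which simplifies as stated. □

### The planted clique conjecture

The *advantage* of a test between two distributions is the difference between its acceptance probabilities under them. The graph $G(N,1/2)$ contains each edge independently with probability $1/2$. We use the following standard assumption; see [10,12], and [15] for supporting evidence.

**Conjecture 1.** *If $k=o(\sqrt N)$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique added on a uniformly random set of $k$ vertices.*

In our lower bounds $\mathcal D$ is uniformly random and $k\to\infty$. The parameters $n,m,q,\rho_2,\rho_3$ are assumed to be computable in time polynomial in $k$. An algorithm *names a driver gene* if it outputs one gene and that gene is in $\mathcal D$.

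## Results

### Finding driver genes with an estimate of the BMR

We begin with the benchmark, a gene-specific form of Theorem 1 of [1]. Below, $C$ denotes a sufficiently large constant.

**Theorem 1.** *In the gene-specific model, suppose we are given estimates $s_g$ with $|s_g-q_g|\le 1/(8k)$. If $m\ge Cqk^2\ln n$, then with probability at least $1-1/n$ the genes with observed frequency above $s_g+1/(4k)$ are exactly those of $\mathcal D$.*

*Proof.* The expected frequency is at most $s_g+1/(8k)$ outside $\mathcal D$, and at least $s_g+3/(8k)$ inside it. Each entry has variance at most $2q$. Bernstein's inequality and a union bound give the result. □

### Finding driver pathways without an estimate of the BMR

Group the patients in pairs, and let $X\in\{-1,0,1\}^n$ be the difference of the two rows in a pair. Then $\mathbf E[X_gX_{g'}]$ is twice the covariance of genes $g$ and $g'$.

We estimate expectations by the median of means. For a variable of variance at most $V$, this attains accuracy $t$ with failure probability $\beta$ from $O((1+V/t^2)\ln(1/\beta))$ samples.

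**Algorithm 1** `PairTest`

**Input:** A mutation matrix $A$. **Output:** A set of genes.

1. Estimate $\mathbf E[X_gX_{g'}]$ for all $g\ne g'$.
2. Return all genes that belong to a pair with estimate below $-1/(4k^2)$.

**Algorithm 2** `SetTest`

**Input:** A mutation matrix $A$. **Output:** A set of genes.

1. From half of the patients, estimate the mean of $T_M=\sum_{\{g,g'\}\subseteq M}X_gX_{g'}$ for every set $M$ of $k$ genes. Keep a set $M$ with the smallest estimate.
2. From the other half, estimate the mean of $R_g=X_g\sum_{g'\in M\setminus\{g\}}X_{g'}$ for every gene $g$.
3. Return all genes with estimate below $-1/(64k)$.

**Theorem 2.** *In the gene-specific model, `PairTest` runs in polynomial time and returns $\mathcal D$ if $m\ge Cq^2k^4\ln n$. `SetTest` returns $\mathcal D$ if $m\ge Cq^2k^3\ln n$. Each fails with probability at most $1/n$.*

*Proof.* By Fact 1, $\mathbf E[X_gX_{g'}]$ is at most $-1/(2k^2)$ for pairs within $\mathcal D$, and is zero for other pairs. Covariances are nonpositive and frequencies are at most $2q$, so $\mathbf E[X_g^2X_{g'}^2]\le16q^2$. Taking $t=1/(5k^2)$ and $\beta=n^{-3}$ proves the first claim.

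For the second, let $\xi$ be the difference of the passenger indicators in a pair of patients. Its coordinates are independent and symmetric, with $\mathbf E[\xi_g^2]\le2q$. Moreover, $X$ and $\xi$ differ in at most two coordinates, and $\sum_g|X_g-\xi_g|\le2$. Since $qk\ge1$, both $\mathbf E(\sum_{g\in M}X_g)^4$ and $\mathbf E(\sum_{g\in M}X_g^2)^2$ are $O(q^2k^2)$. Hence $\mathbf E[T_M^2]=O(q^2k^2)$, and Step 1 attains accuracy $1/32$ with $\beta=n^{-k-2}$.

We have $\mathbf E[T_{\mathcal D}]\le-1/8$, while $\mathbf E[T_M]\ge-j(j-1)/k^2$ when $|M\cap\mathcal D|=j$. The selected set therefore has $j(j-1)\ge k^2/16$, and so $j-1\ge k/16$. Consequently $\mathbf E[R_g]\le-1/(32k)$ for $g\in\mathcal D$, and $\mathbf E[R_g]=0$ otherwise.

The event that $g$ is mutated in one of the two patients has probability at most $4q$, and is independent of $(\xi_{g'})_{g'\ne g}$. Thus $\mathbf E[R_g^2]=O(q^2k)$, and Step 2 attains accuracy $1/(100k)$ with $\beta=n^{-3}$. A union bound completes the proof. □

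### Statistical and low-degree limits

We first show that naming a driver gene is at least as hard as detecting the pathway in a smaller panel of genes.

**Lemma 2.** *Suppose an algorithm names a driver gene with probability $\pi$ in a balanced model on $n$ genes, and let $k\le N\le n$. Then there is a test between the same model on $N$ genes and the null model with advantage at least $\pi-N/n$. The test needs only polynomial additional time.*

*Proof.* Append $n-N$ columns of independent Bernoulli$(q)$ entries, permute all columns at random, and run the algorithm. Accept if it names one of the original $N$ columns. Under the balanced model this has probability at least $\pi$. Under the null model the permuted matrix is independent of the permutation, so it has probability $N/n$. □

**Theorem 3.** *Consider a balanced model with $t=\ln(n/k^2)\to\infty$. There is a constant $c>0$ such that the following hold.*

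*(a) If $m\le cq^2k^3t$, every algorithm names a driver gene with probability $o(1)$.*

*(b) If $m\le cq^2k^4t^2/d$, then for every polynomial of degree at most $d$ in the entries of $A$, the means under the balanced and null models differ by $o(1)$ times its null standard deviation.*

*Proof.* If $|\mathcal D\cap\mathcal D'|=j$, then $\mathbf E_U[L_{\mathcal D}L_{\mathcal D'}]=1+\kappa_j$, where $\kappa_j=\sum_{i\ge2}\binom ji\rho_i^2$. Since $k\epsilon^2\le c_0^2$, we have $m\kappa_j\le yj^2$ with $y=O(m/(q^2k^4))$. The overlap $I$ of two independent random pathways among $N$ genes satisfies $\Pr[I=j]\le(k^2/N)^j$.

For (a), take $N=\lceil k\sqrt n\rceil$, so that $k^2/N\le e^{-t/2}$ and $N/n\to0$. For small $c$ we have $yk\le t/4$. The likelihood ratio of the whole matrix then has second moment

$$\mathbf E(1+\kappa_I)^m\le\mathbf E\,e^{ykI}\le1+\sum_{j\ge1}e^{-tj/4}=1+o(1).$$

Hence every test on $N$ genes has advantage $o(1)$, and Lemma 2 applies.

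For (b), take $N=n$. A monomial of degree at most $d$ involves at most $d$ rows, and its coefficients under $\mathcal D$ and $\mathcal D'$ have nonnegative product. The projection of the likelihood ratio on degrees at most $d$ therefore has squared norm at most

$$\mathbf E\sum_{i\le d}\frac{(yI^2)^i}{i!}\le\mathbf E\sum_{i\le d}\frac{(2dyI^2)^i}{(2i)!}\le\mathbf E\,e^{I\sqrt{2dy}}.$$

For small $c$ we have $\sqrt{2dy}\le t/2$, so this is $1+o(1)$. The claim follows by the Cauchy–Schwarz inequality. □

For $n\ge k^{2+\eta}$, part (a) matches `SetTest` up to a constant factor, and part (b) with $d=\Theta(\ln n)$ matches `PairTest`.

### Generating a cohort from a graph

We now turn a graph with a hidden clique $K$ into a mutation matrix with driver pathway $K$. Put $\ell=\ln k$. Throughout this section we assume that $k$ is large and

$$N\ge k^2,\qquad k^2\le m\le\frac{q^6k^8}{N^2\ell^{13}}. \tag{2}$$

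It follows that $N^2\le q^6k^6/\ell^{13}$, and hence that $N\le k^3$, $q\ge k^{-1/3}$ and $m\le k^4$. A quantity is *negligible* if it is $O(k^{-C})$ for every constant $C$.

The idea is as follows. The edges from a vertex $v$ to earlier vertices are pure noise if $v\notin K$, and are a noisy indicator of $K$ if $v\in K$. They let us give gene $v$ a conditional mean equal to a sum over the earlier genes of $K$, without knowing $K$. This creates the term $\rho_2e_2(K)$ of (1).

That term is not enough. For fixed $q$, the term $\rho_3e_3(K)$ of the D=P model has squared norm of order $k^{-3}$. It can be ignored only below the statistical threshold, where there is nothing left to prove. We create it from products of adjacent edges.

We first extract two independent arrays from the graph, as in [9-11]. The null graph corresponds to $K=\emptyset$.

**Lemma 3.** *Let $\mu=1/\ell$. From $G(N,1/2)$ with a clique on $K$, we can generate in polynomial time, up to negligible total variation distance, mutually independent variables $B_{uv}=B_{vu}$ and $Y_{uv}$, for $u<v$, with these laws:*

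- *If $u,v\in K$, then $B_{uv}=1$ and $Y_{uv}\sim\mathcal N(\mu,1)$.*
- *Otherwise $\mathbf E[B_{uv}]=0$, $|B_{uv}|\le3$, $\mathbf E[B_{uv}^2]\le3$ and $Y_{uv}\sim\mathcal N(0,1)$.*

*Proof.* Let $p=2^{-1/2}$. Map an edge to the bits $(1,1)$. Map a non-edge to two independent Bernoulli$(p)$ bits conditioned on not being $(1,1)$. Since $p^2=1/2$, every pair that is not within $K$ receives two independent Bernoulli$(p)$ bits.

From the first bit $b$, set $B_{uv}=(b-p)/(1-p)$. If the second bit is 1, draw $Y_{uv}$ from the density $\varphi_\mu$ of $\mathcal N(\mu,1)$. Otherwise draw it, by rejection sampling, from the density proportional to $\max(\varphi_0-p\varphi_\mu,0)$. The difference $\varphi_0-p\varphi_\mu$ is negative only beyond $\ell/3$, so its negative part has negligible mass. The mixture is therefore negligibly far from $\varphi_0$. □

For a row $x$ and $u<v$, define

$$\psi_{uv}(x)=\rho_2+\rho_3\sum_{w<u}B_{uw}B_{vw}\,z_w .$$

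This depends only on the entries of $x$ before $u$. Let $\nu=\sqrt q/\ell$, let $A_i$ be row $i$ of $A$, and let $\|F\|$ denote the operator norm.

**Algorithm 3** `GraphToCohort`

**Input:** A graph on $N$ vertices. **Output:** An $m\times N$ mutation matrix $A$.

1. Generate $B$ and $Y$ as in Lemma 3.
2. For $v=1,\dots,N$:
   - Form the $m\times(v-1)$ matrix $F$ with $F_{iu}=z_u(A_i)\,\psi_{uv}(A_i)$. If $\|F\|>\mu\nu/2$, replace $F$ by 0.
   - Draw $\zeta\sim\mathcal N(0,\ \nu^2I-\mu^{-2}FF^{\top})$ and set $V=\mu^{-1}F\,(Y_{uv})_{u<v}+\zeta$.
   - Independently for each $i$, set $A_{iv}=1$ with probability $q+\sigma V_i$, truncated to $[0,1]$, and $A_{iv}=0$ otherwise.
3. Return $A$.

As usual, real numbers are computed to polynomially many bits, at a negligible cost in total variation.

To analyze the algorithm, fix $K$ with $|K|=k$, and put

$$\gamma=10\epsilon^3\sqrt N\,\ell,\qquad\delta=\gamma k\ell^2 .$$

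Substituting $\epsilon=c_0/(k\sqrt q)$ and using (2) gives

$$m\delta^4=O(1/\ell),\qquad m\epsilon^6N=O(\ell^{-13}),\qquad\gamma^2(m+N\ell^2)=O(q/\ell^9). \tag{3}$$

Since $\epsilon\sqrt N\ge1$, we also have $|\rho_2|\le\epsilon^3\sqrt N$ and $k\epsilon^2\le\delta$.

For $v\in K$ define

$$h_v=\sum_{u\in K,\,u<v}z_u\psi_{uv},\qquad S_v=\sum_{u\in K,\,u\le v}z_uh_u ,$$

and let $h_v=0$ for $v\notin K$. The algorithm aims to give $z_v$ the conditional mean $h_v$.

**Lemma 4.** *Fix any symmetric $B$ with entries in $[-3,3]$. Under $U$, except with negligible probability (uniformly in $B$ and $K$), a row satisfies all of the following, for all indices for which they are defined:*

$$|\psi_{uv}|\le\gamma,\quad|h_v|\le\gamma\sqrt k\,\ell,\quad|S_v|\le\delta,\quad\sum_{u\in K}z_u^2\le2k,\quad\sum_{u\le N}z_u^2\le2N .$$

*Proof.* Freedman's inequality [17] states that a martingale started at 0, with increments bounded by $R$ and total conditional variance at most $W$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2W+2Ry/3))$.

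Consider a sum of at most $t$ terms $c_uz_u$, where $t\ge k$, each $c_u$ depends only on entries before $u$, and $|c_u|\le\Gamma$. Since $\ell q^{-1/2}\le\sqrt k$, the sum exceeds $\Gamma\sqrt t\,\ell$ in absolute value with probability at most $2e^{-\ell^2/3}$.

Apply this first to $\psi_{uv}-\rho_2$, with $\Gamma=9\epsilon^3$ and $t=N$. Apply it next to $h_v$, with $\Gamma=\gamma$ and $t=k$, and finally to $S_v$, with $\Gamma=\gamma\sqrt k\,\ell$ and $t=k$. In the last two applications, replace by zero any coefficient that violates the preceding bound. The two remaining bounds follow from the Chernoff bound, since $0\le z_u^2\le1/q$, $\mathbf E[z_u^2]=1$ and $qk\ge k^{2/3}$. □

Call such a row *typical* for $B$. To control the other rows we stop the process. Go through $K$ in increasing order, and stop at the first $v$ for which

$$|h_v|>\gamma\sqrt k\,\ell\qquad\text{or}\qquad\prod_{u<v}(1+z_uh_u)\notin[2/3,3/2].$$

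Set $\tilde h_v=h_v$ before stopping, and $\tilde h_v=0$ from then on. Then $\tilde h_v$ depends only on entries before $v$, and $|z_v\tilde h_v|\le\delta$.

Let $Q_B$ be the law of a row in which $x_v=1$ with conditional probability $q+\sigma\tilde h_v$. Its density with respect to $U$ is

$$\Lambda_B=\prod_{v\in K}(1+z_v\tilde h_v).$$

This product and all of its initial partial products lie in $[1/2,2]$.

**Lemma 5.** *Let $B$ be as in Lemma 4, and equal to 1 on pairs within $K$. On typical rows $\tilde h_v=h_v$ for all $v$. Moreover, uniformly in $B$,*

$$\big\|\Lambda_B-L_K-\rho_3J_B\big\|_2=O(\delta^2),\qquad J_B=\sum_{w\notin K}\ \sum_{\substack{u,v\in K\\ w<u<v}}B_{uw}B_{vw}\,z_wz_uz_v .$$

*Proof.* On a typical row, $\sum_{v\in K}(z_vh_v)^2\le2\gamma^2k^2\ell^2\le2\delta^2$. Hence for $v\in K$,

$$\prod_{u\le v}(1+z_uh_u)=\exp\big(S_v+O(\delta^2)\big)=1+S_v+O(\delta^2),$$

and the process never stops. Let $S=\sum_{v\in K}z_vh_v$. Atypical rows have negligible probability, and on them $\Lambda_B$ and $S$ are polynomially bounded. So $\|\Lambda_B-1-S\|_2=O(\delta^2)$.

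Expanding $S$ and separating the terms with $w\in K$ gives

$$S=\rho_2e_2(K)+\rho_3e_3(K)+\rho_3J_B .$$

The remaining terms of $L_K$ have squared norm $\sum_{j\ge4}\binom kj\rho_j^2=O((k\epsilon^2)^4)=O(\delta^4)$. □

Next we show that the algorithm samples from $Q_B$, although it does not know $K$. From here on we treat $B$ and $Y$ as having exactly the laws in Lemma 3.

**Lemma 6.** *Given $B$, the output of `GraphToCohort` is negligibly far in total variation from $Q_B^{\otimes m}$. On the null graph it is negligibly far from $U^{\otimes m}$.*

*Proof.* Condition on $B$ and on the first $v-1$ columns. The vector $(Y_{uv})_{u<v}$ has not yet been used. Hence $V$ is Gaussian with covariance

$$\mu^{-2}FF^\top+(\nu^2I-\mu^{-2}FF^\top)=\nu^2I,$$

and the entries of column $v$ are conditionally independent.

The mean of $V_i$ is zero if $v\notin K$. If $v\in K$ and $F$ was not replaced, it is $\sum_{u\in K,u<v}F_{iu}=h_v(A_i)$. Whenever this mean is at most $\sqrt q/2$ in absolute value, truncation requires a Gaussian deviation of $\ell/2$ standard deviations. The probability that $A_{iv}=1$ is then $q+\sigma\mathbf E[V_i]$, up to a negligible error. This proves the statement for the null graph.

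In the planted case, call the first $v-1$ columns *regular* if $F$ is not replaced and $\tilde h_v(A_i)=h_v(A_i)$ for all $i$. Then $|h_v(A_i)|\le\gamma\sqrt k\,\ell\le\sqrt q/2$. So after regular columns, the algorithm and $Q_B^{\otimes m}$ have negligibly different laws for column $v$. By coupling column by column, it suffices to show that irregularity has negligible probability under $Q_B^{\otimes m}$.

Since $\Lambda_B\le2$, all rows are typical except with negligible probability, and on typical rows $\tilde h_v=h_v$. It remains to bound $\|F\|$. Let $f=(z_u\psi_{uv})_{u<v}$ be a row of $F$. Under $U$ the matrix $\mathbf E[ff^\top]$ is diagonal, because for $u<u'$ the variable $z_{u'}$ is independent of the other factors in $f_uf_{u'}$. Its diagonal entries are at most $\rho_2^2+81\rho_3^2N\le\gamma^2$. Thus $\mathbf E_{Q_B}[ff^\top]\preceq2\gamma^2I$. On typical rows, $\|f\|^2\le2N\gamma^2$.

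We use the matrix Chernoff bound [18]. Consider independent positive semidefinite matrices of dimension at most $N$ and norm at most $R$, whose expected sum has norm at most $E$. For $y\ge E$, their sum has norm at least $y$ with probability at most $N(eE/y)^{y/R}$.

Apply this to the matrices $ff^\top$, set to zero on atypical rows, with

$$E=2m\gamma^2,\qquad R=2N\gamma^2,\qquad y=\gamma^2(16m+2N\ell^2).$$

The failure probability is at most $Ne^{-\ell^2}$. By (3), $y=O(q/\ell^9)$, which is smaller than $(\mu\nu/2)^2=q/(4\ell^4)$. □

The density $\Lambda_B$ contains the unwanted term $\rho_3J_B$, which links pairs of driver genes to passenger genes. For a known $B$ this term is far too large to ignore. However, $B$ is not part of the output, and the cohort reveals very little about the entries of $B$ that belong to any one passenger gene. The next lemma turns this into a bound.

**Lemma 7.** *The mixture $\bar Q=\mathbf E_B[Q_B^{\otimes m}]$ is within total variation distance $O(\ell^{-1/2})$ of the balanced model with driver pathway $K$.*

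*Proof.* The law $Q_B$ depends on $B$ only through the independent vectors $\theta_w=(B_{uw})_{u\in K}$, for $w\notin K$. We write $Q_\theta,\Lambda_\theta,J_\theta$ accordingly. Lemmas 4 and 5 also apply to $\theta=0$, for which $J_0=0$. We compare both distributions with $Q_0^{\otimes m}$.

Since $\Lambda_0\ge1/2$, a row law with density $\Lambda$ has Kullback–Leibler (KL) divergence from $Q_0$ at most $2\|\Lambda-\Lambda_0\|_2^2$. By Lemma 5, the balanced model on $m$ rows has divergence $O(m\delta^4)$ from $Q_0^{\otimes m}$.

Under $\bar Q$, let $\mathcal R_i$ denote the first $i-1$ rows. Given $\mathcal R_i$, row $i$ has density $\mathbf E[\Lambda_\theta\mid\mathcal R_i]$. The chain rule, Lemma 5 and orthonormality give

$$\mathrm{KL}(\bar Q\,\|\,Q_0^{\otimes m})\le O(m\delta^4)+4\epsilon^6\sum_{i=1}^m\sum_{w\notin K}\Delta_{iw}, \tag{4}$$

where

$$\Delta_{iw}=\mathbf E\sum_{u,v\in K,\ u<v}\mathbf E[B_{uw}B_{vw}\mid\mathcal R_i]^2 .$$

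We will show that $\Delta_{iw}=O(m\epsilon^6k^2)$.

*One row says little about $\theta_w$.* Suppose $\theta$ and $\theta'$ differ only in $\theta_w$, and use primes for quantities defined from $\theta'$. The ratio of the partial products of $\Lambda_\theta$ and $\Lambda_{\theta'}$ is a martingale under $Q_{\theta'}$, bounded by 4. Its increment at $v$ is its previous value multiplied by $z_v(\tilde h_v-\tilde h'_v)/(1+z_v\tilde h'_v)$. Summing the second moments of the increments and using $\Lambda_{\theta'}\le2$,

$$\chi^2(Q_\theta\,\|\,Q_{\theta'})\le C\sum_{v\in K}\|\tilde h_v-\tilde h_v'\|_2^2 .$$

On rows that are typical for both parameters,

$$\tilde h_v-\tilde h'_v=\rho_3\,z_w\sum_{u\in K,\ w<u<v}(B_{uw}B_{vw}-B'_{uw}B'_{vw})\,z_u .$$

The right side has squared norm $O(\epsilon^6k)$, and the other rows contribute negligibly. Hence $\chi^2(Q_\theta\|Q_{\theta'})=O(\epsilon^6k^2)$. By (3), $m\epsilon^6k^2=o(1)$. For every $j\le m$ it follows that

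$$\chi^2\big(Q_\theta^{\otimes j}\,\|\,Q_{\theta'}^{\otimes j}\big)=\big(1+\chi^2(Q_\theta\|Q_{\theta'})\big)^j-1=O(m\epsilon^6k^2). \tag{5}$$

*The posterior stays close to the prior.* By Jensen's inequality, $\Delta_{iw}$ can only increase if we also condition on all $\theta_{w'}$ with $w'\ne w$. Fix these vectors. Let $\pi$ be the prior law of $\theta_w$, and $\pi'$ its posterior law given $\mathcal R_i$.

In $L^2(\pi)$ the functions $B_{uw}B_{vw}$ are mutually orthogonal, have mean zero, and have squared norm at most 9. Bessel's inequality applied to $d\pi'/d\pi-1$ gives

$$\sum_{u<v}\big(\mathbf E_{\pi'}[B_{uw}B_{vw}]\big)^2\le9\,\chi^2(\pi'\|\pi).$$

The rows $\mathcal R_i$ have law $\mathcal M=\mathbf E_{\theta_w\sim\pi}[Q_\theta^{\otimes(i-1)}]$. By Bayes' rule,

$$\mathbf E_{\mathcal R_i\sim\mathcal M}\,\chi^2(\pi'\|\pi)=\mathbf E_{\theta_w\sim\pi}\,\chi^2\big(Q_\theta^{\otimes(i-1)}\,\|\,\mathcal M\big).$$

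The $\chi^2$ divergence is convex in its second argument, so (5) bounds this by $O(m\epsilon^6k^2)$. This proves the claim about $\Delta_{iw}$.

By (3) and $k^2\le N$, the right side of (4) is now

$$O\big(m\delta^4+m^2\epsilon^{12}Nk^2\big)=O\big(m\delta^4+(m\epsilon^6N)^2\big)=O(1/\ell).$$

Pinsker's inequality and the triangle inequality complete the proof. □

Combining Lemmas 3, 6 and 7 gives the reduction.

**Theorem 4.** *For any balanced model and parameters satisfying (2), `GraphToCohort` runs in time polynomial in $k$. Up to total variation distance $O(1/\sqrt{\ln k})$, it maps $G(N,1/2)$ to the null model on $N$ genes and $m$ patients. For every set $K$ of $k$ vertices, and up to the same distance, it maps $G(N,1/2)$ with a clique on $K$ to the balanced model with driver pathway $K$.*

### Limits of polynomial-time discovery

**Theorem 5.** *Assume Conjecture 1. Consider the D=P model, or any other balanced model, with*

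$$k^{-1/4}\le q\le\tfrac12,\qquad k^2\ln^2k\le n\le k^{O(1)},\qquad m\le\frac{q^6k^4}{\ln^{16}k}.$$

*Then every randomized polynomial-time algorithm names a driver gene with probability $o(1)$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing this model from the null model.*

*Proof.* Take $N=\lceil k^2\ln k\rceil$, so that $k=o(\sqrt N)$ and $N/n\to0$. For large $k$, the number $m_0=\lfloor q^6k^4/\ln^{16}k\rfloor$ satisfies (2). Generate $m_0$ patients from the graph and keep the first $m$. By Theorem 4 and Conjecture 1, every polynomial-time test on the resulting $N$ genes has advantage $o(1)$.

Lemma 2 now gives the first claim. The second follows by appending independent columns and permuting, as in the proof of that lemma. □

Conjecture 1 is sometimes stated only for cliques polynomially smaller than $\sqrt N$. In that case take $N=\lceil k^{2+\eta}\rceil$ for a fixed $0<\eta<1/4$. The same proof gives hardness for $m\le q^6k^{4-2\eta}/\ln^{14}k$, provided that $n/N\to\infty$.

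**Corollary 1.** *Fix $0<q\le1/2$ and $\eta>0$, and let $k^{2+\eta}\le n\le k^{O(1)}$. Consider recovery of $\mathcal D$ in the gene-specific model, with probability tending to 1 for every choice of the $q_g\le q$ and of their estimates.*

1. *With estimates accurate to $1/(8k)$, $O(k^2\ln n)$ patients suffice in polynomial time.*
2. *With estimates accurate only to $1/k$, or with none, $\Theta(k^3\ln n)$ patients are necessary and sufficient when time is unlimited.*
3. *In the setting of item 2, $O(k^4\ln n)$ patients suffice in polynomial time. Under Conjecture 1, $\Omega(k^4/\ln^{16}k)$ are necessary.*

*Proof.* The upper bounds are Theorems 1 and 2. In the D=P model the estimates $s_g=q$ are accurate to $1/k$ and carry no information about $\mathcal D$. The lower bounds therefore follow from Theorems 3 and 5. □

## Conclusions

Mutual exclusivity can replace an estimate of the BMR, even when passenger probabilities differ from gene to gene. For fixed $q$ and polynomially many genes, at least $k^{2+\eta}$, we have determined the worst-case price of the replacement. Relative to the $O(k^2\ln n)$ patients of the single gene test, one factor of $k$ is required for statistical reasons. Under the planted clique conjecture, a second factor of $k$ is required, up to logarithms, for computational reasons. Between $k^3$ and $k^4$ patients, again up to logarithms, a D=P cohort determines the pathway and yet no efficient method can name one of its genes.

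These results are asymptotic, and we have not optimized the constants or the logarithmic factors. They concern a deliberately unfavorable model. In real cohorts, a few frequently mutated driver genes may provide a starting point that the D=P model withholds.

The main question left open is the regime $q=\Theta(1/k)$, in which a patient has only a few mutations in the pathway. There, Theorems 2 and 3 place the statistical threshold at $k\ln n$ and the threshold for polynomials of logarithmic degree at $k^2\ln n$. Our reduction does not apply, because correlations of every order then contribute to the distribution of a row. Deriving this gap from a standard hardness assumption appears to need a further idea.

## References

1. Vandin F, Upfal E, Raphael BJ: **Finding driver pathways in cancer: models and algorithms.** *Algorithms Mol Biol* 2012, **7**:23.
2. Lawrence MS, *et al*: **Mutational heterogeneity in cancer and the search for new cancer-associated genes.** *Nature* 2013, **499**:214–218.
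3. Vandin F, Upfal E, Raphael BJ: **De novo discovery of mutated driver pathways in cancer.** *Genome Res* 2012, **22**:375–385.
4. Leiserson MDM, Wu HT, Vandin F, Raphael BJ: **CoMEt: a statistical approach to identify combinations of mutually exclusive alterations in cancer.** *Genome Biol* 2015, **16**:160.
5. Leiserson MDM, Reyna MA, Raphael BJ: **A weighted exact test for mutually exclusive mutations in cancer.** 2016, arXiv:1607.02447.
6. Canisius S, Martens JWM, Wessels LFA: **A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence.** *Genome Biol* 2016, **17**:261.
7. Vandin F, Raphael BJ, Upfal E: **On the sample complexity of cancer pathways identification.** *J Comput Biol* 2016, **23**:30–41.
8. Berthet Q, Rigollet P: **Computational lower bounds for sparse PCA.** 2013, arXiv:1304.0828.
9. Ma Z, Wu Y: **Computational barriers in minimax submatrix detection.** *Ann Stat* 2015, **43**:1089–1116.
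10. Brennan M, Bresler G, Huleihel W: **Reducibility and computational lower bounds for problems with planted sparse structure.** *COLT* 2018, arXiv:1806.07508.
11. Brennan M, Bresler G: **Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness.** *COLT* 2019, arXiv:1902.07380.
12. Brennan M, Bresler G: **Reducibility and statistical-computational gaps from secret leakage.** *COLT* 2020, arXiv:2005.08099.
13. Bresler G, Harbuzova A: **Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation.** 2025, arXiv:2503.02802.
14. Alon N, Andoni A, Kaufman T, Matulef K, Rubinfeld R, Xie N: **Testing k-wise and almost k-wise independence.** *STOC* 2007.
15. Barak B, Hopkins S, Kelner J, Kothari PK, Moitra A, Potechin A: **A nearly tight sum-of-squares lower bound for the planted clique problem.** *SIAM J Comput* 2019, **48**:687–735.
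16. Kunisky D, Wein AS, Bandeira AS: **Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio.** 2019, arXiv:1907.11636.
17. Freedman DA: **On tail probabilities for martingales.** *Ann Probab* 1975, **3**:100–118.
18. Tropp JA: **User-friendly tail bounds for sums of random matrices.** *Found Comput Math* 2012, **12**:389–434.
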